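# Exact Relaxation Conditions for Fejér-monotone Methods without Zero-normality

Claude

*Autonomous unpublished manuscript*

**Summary.** *Let M be a nonempty, convex and closed subset of a Hilbert space. We study the method*

$$x_{k+1}\in T(x_k-\lambda_k t(x_k)),\qquad \lambda_k\in[0,2],$$

*where T is M-Fejér-monotone and t is an M-Fejér-kernel. Schott proved strong convergence for zero-normal kernels if $\sum\lambda_k(2-\lambda_k)=\infty$. We replace zero-normality by a weaker balance condition, graded by a modulus $\omega$. For every $\omega$ we characterize the sequences $(\lambda_k)$ which give strong convergence for all balanced data. The case $\omega=0$ contains Schott's convergence theorem.*

*For nondecreasing $\lambda_k\in[1,2]$ and consistent, possibly infinite families of closed convex sets we obtain two explicit thresholds. Remotest set projections converge strongly for all families symmetric about the origin iff $\sum(2-\lambda_k)/k=\infty$. They converge weakly for all families iff $\liminf(2-\lambda_k)\ln k>0$. For the subgradient method with convex functionals that are Lipschitz on bounded sets, the first threshold holds for even functionals, and weak convergence to a solution is characterized for arbitrary sequences in $[0,2]$.*

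Mathematics Subject Classification: 65J15, 47J25, 90C25

## 1 Introduction

Let $M\subseteq Q$ be nonempty, convex and closed subsets of a real Hilbert space $H$. Many projection and subgradient methods for finding an element of $M$ have the form

$$x_{k+1}\in T(x_k-\lambda_kt_k),\qquad t_k\in t(x_k),\quad x_0\in Q,\quad \lambda_k\in[0,2]. \tag{1.1}$$

The main theorem of Schott [17: Theorem 7.2] states that $(x_k)$ converges strongly to an element of $M$ if $T$ is $M$-Fejér-monotone, $t$ is a Fejér-zero-normal $M$-Fejér-kernel and

$$\sum_k\lambda_k(2-\lambda_k)=\infty. \tag{1.2}$$

Zero-normality means that $t$ takes small values only near $M$. Closely related assumptions, usually called bounded regularity, underlie much of the later theory (see [3], [8], [9], [14]). They cannot simply be omitted, as Hundal's example [12] shows.

Symmetry is a second source of strong convergence. This goes back to Bruck [7] for even functionals and to Jones [13] for the greedy algorithm, that is, for remotest projections onto hyperplanes. The closest earlier result is due to Borodin and Kopecká [6], who treat unrelaxed remote projections onto uniformly quasi-symmetric convex sets. Exact conditions on the quality of the greedy choice are known ([6], [15], [19]), and constant relaxation parameters in $(0,1]$ are treated in [18]. For a single linear firmly nonexpansive kernel and $T=I$, condition (1.2) gives strong convergence without regularity [2]. The classical weak convergence theorems for projection and subgradient methods keep $\lambda_k$ away from $0$ and $2$ ([11], [16]).

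Here we determine what has to replace (1.2) when zero-normality is weakened or dropped. Theorem 5.3 gives a necessary and sufficient condition for the general method (1.1). It applies to each class of $\omega$-balanced kernels and to arbitrary sequences in $[0,2]$. Zero-normal kernels are balanced with $\omega=0$, and remote projections onto symmetric sets are balanced with $\omega(s)=s$.

Sections 6 and 7 concern the two applications treated in [17]. For nondecreasing $\lambda_k\in[1,2]$ the exact conditions are as follows.

1. Both methods converge strongly for all symmetric problems iff $\sum_{k\ge1}(2-\lambda_k)/k=\infty$.
2. Remotest set projections converge weakly for all consistent problems iff $\liminf_k(2-\lambda_k)\ln k>0$.
3. The subgradient method converges weakly for all consistent problems iff $\lim_k\lambda_k<2$.

Functionals are assumed to be Lipschitz on bounded sets. The third statement is a special case of a criterion for arbitrary sequences (Theorem 7.3). In none of these cases is (1.2) sufficient. Our counterexamples for projection methods use countably many sets, so necessity is not asserted for finite families.

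## 2 Fejér-monotone sequences and Fejér-kernels

We use the terminology of [17]. The scalar product is $(\cdot,\cdot)$, the distance to $M$ is $\rho(\cdot,M)$, and $P_M$ is the metric projector. By $\mathbb P(X)$ we denote the system of nonempty subsets of $X$.

**Definition 2.1.** A sequence $(y_n)$ is *$M$-Fejér-monotone* iff $\|y_{n+1}-x\|\le\|y_n-x\|$ for all $n$ and all $x\in M$. A mapping $T:D\to\mathbb P(Q)$, $D\subseteq H$, is *$M$-Fejér-monotone* iff $M$ is contained in the convex and closed set

$$C(T)=\{z\in H:\ \|u-z\|\le\|y-z\|\quad\forall y\in D,\ \forall u\in T(y)\}.$$

A mapping $t:Q\to\mathbb P(H)$ is an *$M$-Fejér-kernel* iff

$$(v,y-x)\ge\|v\|^2\qquad\forall x\in M,\ \forall y\in Q,\ \forall v\in t(y).$$

We always suppose that $D$ contains the points to which $T$ is applied. For a kernel, Schwarz's inequality gives $\|v\|\le\rho(y,M)$ whenever $v\in t(y)$. The following facts are standard (see [3: Theorem 2.16], [4: Chapter 5], [17: Lemma 2.3]).

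**Lemma 2.2.** *An $M$-Fejér-monotone sequence $(y_n)$ has the following properties:*

a) *It is bounded, and $\rho(y_n,M)$ decreases to a limit $\delta\ge0$.*

b) *$P_My_n$ converges strongly to some $p\in M$. Every weak accumulation value of $(y_n)$ which lies in $M$ equals $p$.*

c) *If $\delta=0$, then $y_n\to p$, $\|P_My_n-p\|\le\rho(y_n,M)$ and $\|y_n-p\|\le2\rho(y_n,M)$.*

The next lemma isolates the reflection argument of [7] and [13]. It says that a Fejér-monotone sequence cannot approach points lying at a fixed depth behind the supporting hyperplanes of $M$.

**Lemma 2.3.** *Let $(y_n)$ be $M$-Fejér-monotone with all weak accumulation values in $M$. Let $(z_n)$ be bounded, $\varepsilon_n\to0$, and*

$$\|y_n-z_n\|^2\le\|y_l-z_n\|^2+\varepsilon_n\qquad\forall l\le n.$$

*Then $\liminf_n\,(y_n-P_My_n,\,z_n-P_My_n)\ge0$.*

**Proof.** By Lemma 2.2 we have $P_My_n\to p$, $y_n\rightharpoonup p$ and $\|y_n-p\|\to\delta$. So the lower limit in question equals $q=\liminf_n(y_n-p,z_n-p)$. The assumption can be written as

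$$\|y_n-p\|^2-2(y_n-p,z_n-p)\le\|y_l-p\|^2-2(y_l-p,z_n-p)+\varepsilon_n .$$

Fix $l$, and let $n\to\infty$ along a subsequence which realizes $q$ and on which $z_n\rightharpoonup z$. This gives

$$\delta^2-2q\le\|y_l-p\|^2-2(y_l-p,z-p).$$

The right-hand side tends to $\delta^2$ as $l\to\infty$. Hence $q\ge0$. ■

## 3 Balanced kernels

Let $T$ be $M$-Fejér-monotone, let $t$ be an $M$-Fejér-kernel, and let $U\subseteq Q$. For $s\ge0$ put

$$K_s=\{z\in C(T):\ (v,y-z)\ge\|v\|^2-s\|v\|\quad\forall y\in U,\ \forall v\in t(y)\}.$$

The elements of $K_s$ have distance at most $s$ from each halfspace generated by $t$ on $U$. In particular $M\subseteq K_0$.

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\lim_{s\to0}\omega(s)=\omega(0)=0$.

**Definition 3.1.** The pair $(t,T)$ is *$\omega$-balanced on $U$* iff the following holds for every $M$-Fejér-monotone sequence $(y_n)$ in $U$ and all $v_n\in t(y_n)$ with $v_n\to0$:

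(a) All weak accumulation values of $(y_n)$ lie in $M$.

(b) If $\inf_n\rho(y_n,M)>0$, then there is a bounded sequence $(z_n)$ with $z_n\in K_{\omega(\|v_n\|)}$ for large $n$ and

$$\limsup_n\,(y_n-P_My_n,\,z_n-P_My_n)<0 .$$

**Remarks 3.2.**

1. If $t$ is $M$-Fejér-zero-normal on $U$ in the sense of [17], then $\rho(y_n,M)\to0$ for all sequences considered in the definition. So (a) holds and (b) is void. Hence $(t,T)$ is balanced with $\omega=0$, and with every other modulus, for each $M$-Fejér-monotone $T$.

2. In (b) it suffices to find $z_n\in K_{C\omega(\|v_n\|)}$ with a constant $C\ge1$. Since $P_My_n\in K_0$, we can then replace $z_n$ by $P_My_n+(z_n-P_My_n)/C$.

For a convex functional $b\ge0$ with $M=\{x\in Q:b(x)=0\}$ we shall use the following symmetry condition.

**(S)** *There is $x^*\in M$ such that for each bounded set $B\subseteq Q$ some $\theta>0$ satisfies*

$$\tilde y:=x^*-\theta(y-x^*)\in Q,\qquad b(\tilde y)\le b(y)\qquad\forall y\in B .$$

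It holds in particular if $Q=-Q$ and $b$ is even. We have $\tilde y-P_My=(1+\theta)(x^*-P_My)-\theta(y-P_My)$, and therefore

$$(y-P_My,\ \tilde y-P_My)\le-\theta\rho(y,M)^2. \tag{3.1}$$

**Examples 3.3.**

1. Let $(M_i)$ be any family of convex and closed sets with projectors $P_i$ and $M=Q\cap\bigcap_iM_i\ne\emptyset$. For $0<\sigma<1$ put

   $$b(y)=\sup_i\rho(y,M_i),\qquad t(y)=\{y-P_iy:\ \rho(y,M_i)\ge\sigma b(y)\},\qquad T=P_Q. \tag{3.2}$$

   The functional $b$ is convex with Lipschitz constant $1$. For $v=y-P_iy$ we have

   $$(v,y-z)=(v,y-P_iz)+(v,P_iz-z)\ge\|v\|^2-b(z)\|v\|.$$

   Thus $t$ is an $M$-Fejér-kernel, and with $U=Q$

   $$z\in K_{b(z)}\qquad\forall z\in Q. \tag{3.3}$$

   Property (a) follows from $b(y_n)\le\|v_n\|/\sigma$ and the weak lower semi-continuity of $b$. Under (S), property (b) holds with $\omega(s)=s$. Indeed, take $z_n=\tilde y_n$ and use (3.1), (3.3) and Remark 3.2.2.

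2. In [6] a family of sets containing $0$ is called uniformly quasi-symmetric if for each $r$ there is $\theta\in(0,1]$ such that $x\in M_i$, $\|x\|\le r$ imply $-\theta x\in M_i$ for all $i$. Applying this to $x=P_iy$ gives (S) for $Q=H$.

3. For the coordinate hyperplanes in $\ell^2$ we have $M=\{0\}$ and (S). The unit vectors $y_n=n^{-1/2}(e_1+\dots+e_n)$ form an $M$-Fejér-monotone sequence with $b(y_n)\to0$. So this kernel is balanced on $\ell^2$, but not Fejér-zero-normal there.

## 4 Admissible relaxation parameters

For a sequence $(\lambda_k)_{k\ge0}$ in $[0,2]$ we write throughout

$$\mu_k=2-\lambda_k,\qquad w_k=\lambda_k\mu_k,\qquad \tau_k=1+\sum_{j\le k}\lambda_j .$$

The next definition is modelled on Temlyakov's condition for weakness parameters [19]. The use of Hardy's inequality below also comes from that theory (see [18]).

**Definition 4.1.** The sequence $(\lambda_k)$ is *$\omega$-admissible* iff every bounded sequence $a_k\ge0$ with $\sum_kw_ka_k^2<\infty$ satisfies

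$$\liminf_k\,\big(a_k+\omega(a_k)L_k\big)=0,\qquad\text{where } L_k=1+\sum_{j\le k}\lambda_ja_j. \tag{4.1}$$

It is *steady* iff there is a constant $C$ with $\mu_k\le C\mu_j$ for all $j\le k$.

All nondecreasing sequences are steady, and so are all sequences with $\sup_k\lambda_k<2$. For steady sequences, admissibility turns out to be a weighted form of (1.2). Put

$$\psi(\tau)=\sup\{s\in[0,1]:\ \tau s\,\omega(s)\le1\}.$$

This function is positive and nonincreasing.

**Lemma 4.2.**

a) *For $\omega=0$, an arbitrary sequence is admissible iff $\sum_kw_k=\infty$.*

b) *A steady sequence is $\omega$-admissible iff $\sum_kw_k\psi(\tau_k)^2=\infty$.*

**Proof.** a) If $\sum w_k=\infty$, then $\sum w_ka_k^2<\infty$ forces $\liminf a_k=0$. Otherwise $a_k\equiv1$ violates (4.1).

b) Suppose that the series converges, and put $a_k=2\psi(\tau_k)$. This sequence is nonincreasing and bounded by $2$, so $L_k\ge a_k\tau_k/2$. If $a_k\le1$, then $\tau_ka_k\omega(a_k)>1$ by the definition of $\psi$, and hence $\omega(a_k)L_k\ge1/2$. Thus (4.1) fails.

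Conversely, let $(a_k)$ be a sequence as in Definition 4.1 which violates (4.1). There is $c\in(0,1]$ with $a_k+\omega(a_k)L_k>2c$ for large $k$. Put $m_k=(a_k+L_k/\tau_k)/c$. If $a_k>c$, then $m_k>1$. Otherwise

$$\tau_km_k\omega(m_k)\ge L_k\omega(a_k)/c>1.$$

In both cases $\psi(\tau_k)\le m_k$. It remains to show that $\sum w_k(L_k/\tau_k)^2<\infty$.

Put $f_j=\sqrt{\mu_j}\,a_j$. Steadiness gives $\sqrt{\mu_k}\,L_k\le C'(1+\sum_{j\le k}\lambda_jf_j)$ with a constant $C'$. The weighted Hardy inequality [10], applied with an additional first weight and first term equal to $1$, states that

$$\sum_k\lambda_k\Big(\frac{1+\sum_{j\le k}\lambda_jf_j}{\tau_k}\Big)^2\le4\Big(1+\sum_k\lambda_kf_k^2\Big).$$

The right-hand side is finite because $\lambda_kf_k^2=w_ka_k^2$. ■

**Examples 4.3.**

1. For $\omega(s)=s^p$, $p>0$, a steady sequence is admissible iff $\sum_kw_k\tau_k^{-2/(p+1)}=\infty$. For $p=1$ this reads $\sum_kw_k/\tau_k=\infty$. Formally, $p=\infty$ gives (1.2).

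2. Let $\sup_k\lambda_k<2$ and $\sum_k\lambda_k=\infty$. By monotonicity of $\psi$, the series in b) diverges iff $\int_0^\infty\psi(\tau)^2d\tau=\infty$. By Fubini's theorem this integral equals $2\int_0^1ds/\omega(s)$, where $1/0=\infty$. So admissibility is then equivalent to Osgood's condition $\int_0^1ds/\omega(s)=\infty$.

## 5 Iterative methods with balanced kernels and relaxation

**Method 5.1:** $x_0\in Q$, $\ t_k\in t(x_k)$, $\ x_{k+1}\in T(x_k-\lambda_kt_k)$, $\ \lambda_k\in[0,2]$.

**Lemma 5.2.** *If $x_k\in U$ and $z\in K_s$, then*

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-w_k\|t_k\|^2+2s\lambda_k\|t_k\|.$$

**Proof.** Since $z\in C(T)$, the left-hand side is at most

$$\|x_k-z\|^2-2\lambda_k(t_k,x_k-z)+\lambda_k^2\|t_k\|^2.$$

Now insert the inequality defining $K_s$. ■

Taking $U=Q$, $s=0$ and $z\in M$, we see that $(x_k)$ is $M$-Fejér-monotone and that

$$\|t_k\|\le\rho_0:=\rho(x_0,M),\qquad\sum_kw_k\|t_k\|^2<\infty. \tag{5.1}$$

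**Theorem 5.3.** *Let $\omega$ be a modulus and $(\lambda_k)$ any sequence in $[0,2]$. Consider these conditions on Method 5.1:*

(A1) *$M\subseteq Q$ nonempty, convex and closed,*

(A2) *$T$ $M$-Fejér-monotone,*

(A3) *$t$ $M$-Fejér-kernel,*

(A4) *$(t,T)$ $\omega$-balanced on a set $U\subseteq Q$ containing $\{x_k\}$,*

(A5) *$(\lambda_k)$ $\omega$-admissible.*

1) *Under (A1)–(A5), the sequence $(x_k)$ converges strongly to some $x'\in M$, and*

$$\|P_Mx_k-x'\|\le\rho(x_k,M),\qquad\|x_k-x'\|\le2\rho(x_k,M).$$

2) *If (A5) fails, then there are a kernel $t$ and a sequence $(x_k)$ of Method 5.1, with $Q=H=\ell^2$, $M=\{0\}$ and $T=I$, such that (A1)–(A4) hold with $U=\{x_k\}$ and $\rho(x_k,M)\ge1$ for all $k$.*

**Proof.** 1) Put $a_k=\|t_k\|$. By (5.1) and (A5) there are indices $k_1<k_2<\dots$ with

$$a_{k_n}\to0,\qquad\varepsilon_n:=2\omega(a_{k_n})L_{k_n}\to0.$$

The sequence $y_n=x_{k_n}$ is $M$-Fejér-monotone, and its weak accumulation values lie in $M$ by (A4).

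Suppose that $\lim_k\rho(x_k,M)>0$. Choose $(z_n)$ according to Definition 3.1(b), discarding finitely many terms. Summing Lemma 5.2 with $z=z_n$ over $k_l\le k<k_n$ gives

$$\|y_n-z_n\|^2\le\|y_l-z_n\|^2+\varepsilon_n\qquad(l\le n).$$

Now Lemma 2.3 contradicts the choice of $(z_n)$. Hence $\rho(x_k,M)\to0$, and Lemma 2.2c) applies.

2) Let $(a_k)$ be bounded with $\sum w_ka_k^2<\infty$, and let it violate (4.1). Only finitely many $a_k$ vanish. After replacing these by $1$, we have for some $c>0$

$$a_k>0,\qquad a_k+\omega(a_k)L_k\ge2c\qquad\forall k. \tag{5.2}$$

Put $A=\sup_ka_k$, $\ell_k=\lambda_ka_k$ and $L_{-1}=1$.

*A curve.* As in [12] and [5], we move along a curve of unit vectors which tends weakly to zero. Let $\phi=\sqrt{2/\pi}\cos$ on $[-\pi/2,\pi/2]$ and $\phi=0$ elsewhere. Put $\gamma(\xi)=\phi(\cdot-\xi)\in L^2(\mathbb R)$. Then $\|\gamma(\xi)\|=1$, the curve has Lipschitz constant $\|\phi'\|=1$, and $\gamma(\xi)\rightharpoonup0$ as $\xi\to\infty$. Moreover $(\gamma(\xi),\gamma(\xi'))=G(|\xi-\xi'|)$, where

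$$G(d)=\frac{(\pi-d)\cos d+\sin d}{\pi}\quad(d\le\pi),\qquad G(d)=0\quad(d\ge\pi).$$

The function $G$ is nonnegative and nonincreasing.

*The sequence.* We identify $H$ with $L^2(\mathbb R)\oplus L^2(\mathbb R)$ and put

$$x_k=\gamma(\xi_k)\oplus r_k\gamma(\zeta_k),\qquad\xi_k=\tfrac12\ln L_{k-1},\qquad r_k=\Big(4A^2+\sum_{j\ge k}w_ja_j^2\Big)^{1/2}.$$

The numbers $0=\zeta_0\le\zeta_1\le\dots$ are still to be chosen. We have

$$0\le\xi_{k+1}-\xi_k\le\frac{\ell_k}{2L_{k-1}}\le\frac{\ell_k}2,\qquad0\le r_k-r_{k+1}\le\frac{w_ka_k^2}{4A}\le\frac{\ell_k}2, \tag{5.3}$$

$$\|x_k-x_{k+1}\|^2=\|\gamma(\xi_k)-\gamma(\xi_{k+1})\|^2+(r_k-r_{k+1})^2+r_kr_{k+1}\|\gamma(\zeta_k)-\gamma(\zeta_{k+1})\|^2 .$$

The first two terms together are at most $\ell_k^2/2$. As $\zeta_{k+1}$ increases from $\zeta_k$, the third takes all values between $0$ and $2r_kr_{k+1}\ge\ell_k^2$. So we can arrange that $\|x_k-x_{k+1}\|=\ell_k$. Then $\zeta_{k+1}-\zeta_k\ge\ell_k/(\sqrt2\,r_0)$. Consequently $x_k\rightharpoonup0$ if $L_k\to\infty$. In any case $\|x_k\|\ge1$.

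*The kernel.* For $\lambda_k>0$ put $t_k=(x_k-x_{k+1})/\lambda_k$. Then $\|t_k\|=a_k$, and the identity $\|x_{k+1}\|^2=\|x_k\|^2-w_ka_k^2$ gives $(t_k,x_k)=a_k^2$. For $\lambda_k=0$ we have $x_{k+1}=x_k$. Hence

$$t(y)=\{y\}\cup\{t_k:\ x_k=y,\ \lambda_k>0\}$$

is a $\{0\}$-Fejér-kernel on $H$, and $(x_k)$ is a sequence of Method 5.1.

*Balance.* Let $z_l=(-\gamma(\xi_l))\oplus0$. Then $(x_l,z_l)=-1$, and $(x_j,z_l)\le0$ for all $j$. For $\lambda_j>0$ we have

$$\lambda_j(t_j,z_l)=G(|\xi_{j+1}-\xi_l|)-G(|\xi_j-\xi_l|).$$

This can be positive only if $j<l$ and $\xi_l-\xi_{j+1}<\pi$, and the latter means $L_{l-1}<e^{2\pi}L_j$. By (5.3) it is at most $\ell_j/(2L_{j-1})$. Since $L_k\le(1+2A)L_{k-1}$ for all $k$, we obtain $(t_j,z_l)\le Ca_j/L_l$ with $C$ independent of $j$ and $l$. Therefore $z_l\in K_{C/L_l}$.

Now let $y_n\in U$, $v_n\in t(y_n)$ and $v_n\to0$. Since $\|y_n\|\ge1$, for large $n$ we have $y_n=x_{k_n}$ and $v_n=t_{k_n}$ with $a_{k_n}\to0$. By (5.2), eventually $1/L_{k_n}\le\omega(a_{k_n})/c\to0$. Thus $k_n\to\infty$ and $y_n\rightharpoonup0$, which is (a). Also $z_{k_n}\in K_{(C/c)\omega(\|v_n\|)}$, so (b) follows from Remark 3.2.2. ■

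**Remarks 5.4.**

1. In [17] the parameters are selected from sets $\Lambda_k$, and assumption (C5) there implies (1.2) for every selection. By Remark 3.2.1 and Lemma 4.2a), the convergence statement and the error estimates of [17: Theorem 7.2] are contained in the case $\omega=0$.

2. Let $\sup_k\lambda_k<2$. By Example 4.3.2, condition (1.2) can then be kept unchanged while zero-normality is weakened to balance with any modulus satisfying Osgood's condition.

3. Assertion 2) concerns the class of all balanced kernels. A subclass may admit more sequences. We show next that for $\omega(s)=s$ and nondecreasing $\lambda_k\in[1,2]$, projections onto hyperplanes admit no more.

## 6 Projection methods with remote set control

Let $(M_i)$, $M\neq\emptyset$ and $b$ be as in Example 3.3.1, and let $0<\sigma\le1$.

**Method 6.1:** $x_0\in Q$, $\ x_{k+1}=P_Q\big(x_k-\lambda_k(x_k-P_{i(k)}x_k)\big)$, $\ \rho(x_k,M_{i(k)})\ge\sigma b(x_k)$.

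The case $\sigma=1$ is remotest set control. The comparison with earlier iterates in the following proof is familiar from last-iterate estimates for subgradient methods (see [20]).

**Theorem 6.2.** *For Method 6.1 with $\lambda_k\in[0,2]$ the following statements hold:*

1) *If (S) holds, $(\lambda_k)$ is steady and $\sum_kw_k/\tau_k=\infty$, then $(x_k)$ converges strongly to an element of $M$.*

2) *If $\sum_k\lambda_k=\infty$ and $\liminf_k\mu_k\ln\tau_k>0$, then $b(x_k)\to0$ and $(x_k)$ converges weakly to an element of $M$.*

**Proof.** We may decrease $\sigma$, so the method is Method 5.1 with the data (3.2). Assertion 1) follows from Theorem 5.3 and Examples 3.3.1 and 4.3.1.

For 2) put $a_k=\|t_k\|$ and $b_k=b(x_k)$. Suppose that $b_n\ge2\varepsilon$ for infinitely many $n$, where $0<\varepsilon\le1$. For such an $n$ put

$$F_l=1+\sum_{l\le j<n}\lambda_ja_j\qquad(l\le n).$$

By (3.3) and Lemma 5.2 with $z=x_l$ we have $\|x_n-x_l\|^2\le2b_lF_l$. Since $b$ has Lipschitz constant $1$, either $b_l\ge\varepsilon$ or $\|x_n-x_l\|\ge\varepsilon$. In both cases

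$$a_lF_l\ge c:=\sigma\varepsilon^2/2 .$$

For $l<n$ we have $F_l-F_{l+1}=\lambda_la_l$ and $F_l\le(1+2\rho_0)F_{l+1}$. With $c'=c/(1+2\rho_0)$ it follows that

$$F_l^2-F_{l+1}^2\ge c\lambda_l,\qquad\lambda_la_l^2\ge c\,\frac{F_l-F_{l+1}}{F_l}\ge c'\ln\frac{F_l}{F_{l+1}} .$$

There is $\nu>0$ with $\mu_l\ge\nu/\ln\tau_l$ for all large $l$. Take $m$ large and $n>m$, and sum both inequalities over $m\le l<n$. This yields

$$\sum_{l\ge m}w_la_l^2\ \ge\ \frac{\nu c'\ln F_m}{\ln\tau_{n-1}}\ \ge\ \frac{\nu c'}{2}\cdot\frac{\ln\big(c(\tau_{n-1}-\tau_{m-1})\big)}{\ln\tau_{n-1}} .$$

Letting $n\to\infty$, we find that all tails of the series are at least $\nu c'/2$. This contradicts (5.1). Hence $b_k\to0$. All weak accumulation values therefore lie in $M$, and Lemma 2.2b) gives weak convergence. ■

The remaining counterexamples come from one construction. As is customary in lower bounds for subgradient methods, it uses a new coordinate in each step.

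Let $e,e_0,e_1,\dots$ be an orthonormal basis of $\ell^2$. Given $\lambda_k\in(0,2]$ and $\alpha_k\in(0,1)$ with $\lambda_k\alpha_k^2\le1$, put

$$\beta_k=(1-w_k\alpha_k^2)^{1/2},\qquad\vartheta_k=\frac{1-\lambda_k\alpha_k^2}{\beta_k},\qquad r_k=\prod_{j<k}\beta_j,\qquad\Theta_{l,j}=\prod_{l\le k<j}\vartheta_k .$$

We have $\beta_k^2-(1-\lambda_k\alpha_k^2)^2=\lambda_k^2\alpha_k^2(1-\alpha_k^2)$, so $0\le\vartheta_k<1$. Define $u_0=e_0$ and

$$u_{k+1}=\vartheta_ku_k+\sqrt{1-\vartheta_k^2}\;e_{k+1},\qquad x_k=r_ku_k,\qquad g_k=\frac{u_k-\beta_ku_{k+1}}{\lambda_k\alpha_k}.$$

**Lemma 6.3.**

a) *The vectors $u_k,g_k$ have norm $1$, $(g_k,u_k)=\alpha_k$, and $x_{k+1}=x_k-\lambda_k(g_k,x_k)g_k$. If $\sum_kw_k\alpha_k^2<\infty$, then $r_k$ decreases to a positive limit.*

b) *We have*

$$(g_j,u_l)=\alpha_j\Theta_{l,j}\quad(l\le j),\qquad(g_j,u_l)=\frac{1-\lambda_j}{\beta_j}\,\alpha_j\Theta_{j+1,l}\quad(l>j).$$

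*Moreover $|1-\lambda_k|\le\beta_k$. If $\lambda_k\ge1$, then $\vartheta_k^2\le1-\lambda_k\alpha_k^2$.*

c) *Let $J$ be a set of indices such that each pair $u_k,u_{k+1}$ involves at most one $e_n$ with $n\in J$. Replace $e_n$ by $(e+e_n)/\sqrt2$ for all $n\in J$. Then a) remains true. A product $(g_j,u_l)$ changes only if $g_j$ and $u_l$ involve different $e_n$ with $n\in J$, and then by at most $1/2$.*

**Proof.** The recursion gives $\|u_k\|=1$ and $(u_l,u_j)=\Theta_{l,j}$ for $l\le j$. The formulas for $g_j$ follow from

$$1-\beta_j\vartheta_j=\lambda_j\alpha_j^2,\qquad1-2\beta_j\vartheta_j+\beta_j^2=\lambda_j^2\alpha_j^2,\qquad\vartheta_j-\beta_j=\lambda_j(1-\lambda_j)\alpha_j^2/\beta_j .$$

The statement on $r_k$ is the usual criterion for infinite products. Further, $(1-\lambda_k)^2=1-w_k\le\beta_k^2$, and $\beta_k^2\ge1-\lambda_k\alpha_k^2$ if $\lambda_k\ge1$. This proves a) and b).

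The substitution in c) is linear. It preserves all scalar products between the $e_k$, except that $(e_n,e_{n'})$ becomes $1/2$ for distinct $n,n'\in J$. Since the coordinates of $g_j$ and $u_l$ have modulus at most $1$, c) follows. ■

**Theorem 6.4.** *Let $(\lambda_k)$ be nondecreasing in $[1,2]$, and let $Q=H=\ell^2$, $\sigma=1$.*

1) *If $\sum_{k\ge1}\mu_k/k<\infty$, then for some countable family of hyperplanes through $0$, Method 6.1 has a sequence which does not converge strongly.*

2) *If $\liminf_k\mu_k\ln k=0$, then for some countable family of halfspaces containing $0$, Method 6.1 has a sequence which does not converge weakly.*

*Since $\tau_k$ is comparable to $k+1$, both conditions on the parameters in Theorem 6.2 are thus necessary for such $(\lambda_k)$.*

**Proof.** 1) In Lemma 6.3 choose

$$\alpha_0=\tfrac12,\qquad\alpha_{k+1}=\alpha_k\max\{\vartheta_k,\ (\lambda_k-1)/\beta_k\}.$$

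This sequence is positive and nonincreasing. So $0\le(g_j,u_l)\le\alpha_l$ for $l\le j$. For $l>j$ we have $|(g_j,u_l)|\le\alpha_{j+1}\Theta_{j+1,l}\le\alpha_l$. Hence $M_l$ is a remotest set from $x_l$ among the hyperplanes $M_j=g_j^\perp$, and $(x_k)$ is a sequence of Method 6.1.

To show that $\sum w_k\alpha_k^2<\infty$, we distinguish two kinds of steps. If the maximum equals $\vartheta_k$, then $\alpha_{k+1}^2\le\alpha_k^2(1-\alpha_k^2)$, so $\alpha_{k+1}^{-2}\ge\alpha_k^{-2}+1$. The $n$-th step of this kind therefore has $\alpha_k^2\le1/n$ and $k\ge n-1$. These steps contribute at most $2\sum_n\mu_{n-1}/n<\infty$. In the other steps

$$\alpha_k^2-\alpha_{k+1}^2=w_k\alpha_k^2(1-\alpha_k^2)/\beta_k^2\ge\tfrac34w_k\alpha_k^2,$$

so their contribution is finite by telescoping. Thus $\lim\|x_k\|>0$.

Finally, $\Theta_{l,k}\to0$ as $k\to\infty$ for each $l$. Otherwise $\alpha_k\ge\alpha_l\Theta_{l,k}$ would be bounded away from $0$, and $\vartheta_k^2\le1-\alpha_k^2$ would force the product to $0$ after all. Hence $(u_k,e_l)=(u_l,e_l)\Theta_{l,k}\to0$. So $x_k$ tends to $0$ weakly, but not strongly.

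2) Here $\mu_k\to0$. Put $W(N)=\mu_N+\sum_{k<N}\mu_k/(N-k)$. Then

$$W(2n)\le\frac1n\sum_{k<n}\mu_k+\mu_n(2+\ln n).$$

So we can choose even numbers $2\le N_1<N_2<\dots$ with $W(N_i)\le2^{-i}$ and $\lambda_{N_1-1}>1$. For each $k$ let $N$ be the first $N_i\ge k$, and put

$$d_k=\max\{1,N-k\},\qquad\alpha_k^2=1/(\lambda_kd_k).$$

Then $\sum_kw_k\alpha_k^2=\sum_k\mu_k/d_k\le\sum_iW(N_i)<\infty$.

If $d_k=1$, then $\vartheta_k=0$. If $d_k\ge2$, then $d_{k+1}=d_k-1$ and $\vartheta_k^2\le(d_k-1)/d_k$. As $\lambda_{k+1}\ge\lambda_k$, we get $\alpha_{k+1}\vartheta_k\le\alpha_k$ in both cases. Together with Lemma 6.3b) and $\lambda_j\ge1$ this gives

$$(g_j,u_l)\le\alpha_l\qquad\forall j,l. \tag{6.1}$$

Since $\vartheta_{N_i-1}=\vartheta_{N_i}=0$, we have $u_{N_i}=e_{N_i}$ and $u_{N_i+1}=e_{N_i+1}$, and $e_{N_i}$ occurs in no other $u_l$. Apply Lemma 6.3c) with $J=\{N_i\}$. A product $(g_j,u_l)$ which changes has $l\in J$ and was $0$ before. It is now at most $1/2\le\alpha_l$, so (6.1) persists.

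Hence $(x_k)$ is a sequence of Method 6.1 for the halfspaces $M_j=\{y:(g_j,y)\le0\}$. But $r_k$ has a positive limit, $u_{N_i}\rightharpoonup e/\sqrt2$ and $u_{N_i+1}\rightharpoonup0$. ■

**Remark 6.5.** The parameters $\lambda_k=2-(k+1)^{-q}$, $0<q\le1$, satisfy (1.2), yet both counterexamples apply to them. For $\lambda_k=2-(\ln(k+3))^{-q}$, $q>0$, each conclusion of Theorem 6.2 holds for all respective families iff $q\le1$.

## 7 Subgradient methods with relaxation

Let $f:H\to\mathbb R$ be convex and Lipschitz continuous on bounded sets. Put $b=\max(f,0)$, and suppose that $M=\{x\in Q:f(x)\le0\}$ is nonempty.

**Method 7.1:** $x_0\in Q$, $\ x_{k+1}=P_Q(x_k-\lambda_kt_k)$, $\ t_k=b(x_k)s_k/\|s_k\|^2$, $\ s_k\in\partial f(x_k)$, $\ \lambda_k\in[0,2]$.

Here $t_k=0$ if $b(x_k)=0$. In that case the sequence stays at a solution, so in the convergence proofs we may assume $b_k:=b(x_k)>0$ for all $k$. With $a_k=\|t_k\|$, the subgradient inequality gives $(t_k,x_k-z)\ge a_k^2(1-b(z)/b_k)$. Therefore

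$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-w_ka_k^2+2b(z)h_k\quad\forall z\in Q,\qquad h_k=\lambda_ka_k^2/b_k. \tag{7.1}$$

In particular $(x_k)$ is $M$-Fejér-monotone, and (5.1) holds. If $\Gamma$ is a Lipschitz constant of $f$ on an open ball containing the iterates, then

$$b_k\le\Gamma a_k,\qquad|b_{k+1}-b_k|\le\Gamma\lambda_ka_k. \tag{7.2}$$

The following results do not use the precompactness assumed in [17: Corollary 8.8].

**Theorem 7.2.** *If (S) holds, $(\lambda_k)$ is steady and $\sum_kw_k/\tau_k=\infty$, then Method 7.1 converges strongly to an element of $M$. For nondecreasing $\lambda_k\in[1,2]$, divergence of this series is also necessary for strong convergence with all even $f$ on $Q=\ell^2$.*

**Proof.** Put $F_k=1+\sum_{j<k}h_j$. We claim that $\liminf b_kF_k=0$. Otherwise $b_kF_k\ge c>0$ for all $k$, and with (7.2) we get

$$\ln\frac{F_{k+1}}{F_k}\le\frac{h_k}{F_k}\le\frac{\lambda_ka_k^2}{c},\qquad F_{k+1}^2-F_k^2\ge2F_kh_k\ge\frac{2c\lambda_k}{\Gamma^2}.$$

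Summing both inequalities, we find a constant $C$ with

$$\sum_{k\le n}\frac{\lambda_k}{\tau_k}\le\ln\tau_n\le C\Big(1+\sum_{k\le n}\lambda_ka_k^2\Big)\qquad\forall n.$$

The sequence $\mu_k^*=\min_{j\le k}\mu_j$ is nonincreasing, and by steadiness it is comparable to $\mu_k$. Partial summation gives

$$\sum_k\mu_k^*\lambda_k/\tau_k\le C\Big(\mu_0+\sum_kw_ka_k^2\Big)<\infty,$$

contrary to the assumption. This proves the claim.

Choose a subsequence $y_n=x_{k_n}$ with $b_{k_n}F_{k_n}\to0$. Its weak accumulation values lie in $M$. By (S) and (7.1), Lemma 2.3 applies with $z_n=\tilde y_n$ and $\varepsilon_n=2b_{k_n}F_{k_n}$. Now (3.1) shows that $\rho(y_n,M)\to0$, and Lemma 2.2 gives strong convergence.

For necessity, take the sequence of Theorem 6.4.1) and $f(y)=\sup_j|(g_j,y)|$. Then $g_k\in\partial f(x_k)$ and $f(x_k)=(g_k,x_k)$, so it is a sequence of Method 7.1. ■

For weak convergence no regularity of $(\lambda_k)$ is needed. The exact condition forbids two near-reflections with almost no damping between them. Its sufficiency refines a standard crossing argument (compare [1]).

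**Theorem 7.3.** *Let $(\lambda_k)$ be any sequence in $[0,2]$. All sequences of Method 7.1, for all $H$, $Q$ and $f$ as above, converge weakly to an element of $M$ iff both of the following conditions hold:*

(B1) $\sum_k\lambda_k=\infty$,

(B2) *there are $\nu>0$ and $k_0$ such that $\sum_{j=k}^lw_j\ge\nu$ whenever $k_0\le k<l$, $\lambda_k>1$ and $\lambda_l>1$.*

**Proof.** *Sufficiency.* Note that $\lambda_j\le w_j$ if $\lambda_j\le1$. So $\sum w_k=\infty$ follows from (B1) if only finitely many $\lambda_k$ exceed $1$, and from (B2) otherwise. By (5.1) and (7.2) we get $\liminf b_k=0$.

Suppose that $b_n>2\varepsilon>0$ for infinitely many $n$. For each large such $n$ there are $m<n\le m'$ with

$$b_m\le\varepsilon,\qquad b_{m'+1}\le\varepsilon,\qquad b_j>\varepsilon\quad(m<j\le m'),$$

and $m\to\infty$ as $n\to\infty$. Put $\eta=\varepsilon/(4\Gamma)$. Let $m_0=m$ if $a_m\ge\eta$, and $m_0=m+1$ otherwise. Then $a_j\ge\eta$ for $m_0\le j\le m'$. By (5.1), the sum $V_n=\sum_{j=m_0}^{m'}w_j$ tends to $0$.

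By (7.2), each of the sums

$$\sum_{m_0\le j<n}\lambda_ja_j,\qquad\sum_{n\le j\le m'}\lambda_ja_j$$

is at least $2\eta$. Indeed, both the ascent and the descent need length $4\eta$, and an omitted term $\lambda_ma_m$ is less than $2\eta$. The indices with $\lambda_j\le1$ contribute at most $\rho_0V_n$. So for large $n$ each sum contains an index with $\lambda_j>1$, and (B2) gives $V_n\ge\nu$. This is a contradiction. Hence $b_k\to0$, and weak convergence follows from Lemma 2.2b).

*Necessity.* If (B1) fails, take $f(x)=x^4$ on $\mathbb R$ and $x_0=1$. Then $x_{k+1}=(1-\lambda_k/4)x_k$ has a positive limit, while $M=\{0\}$.

Now let (B2) fail. Steps with $\lambda_k=0$ do not move the iterate and can be deleted. Choose $k_1<l_1<k_2<l_2<\dots$ with

$$\lambda_{k_i}>1,\qquad\lambda_{l_i}>1,\qquad\sum_{j=k_i}^{l_i}w_j\le2^{-i}.$$

With $l_0=-1$, divide the indices into *low* blocks $l_{i-1}<k\le k_i$ and *high* blocks $k_i<k\le l_i$. Put $B_k=2^{-i}/(k_i+1)$ on the $i$-th low block and $B_k=1$ on the high blocks. In Lemma 6.3 choose

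$$\alpha_k=\begin{cases}\lambda_k^{-1/2}&\text{at the last index of each block,}\\ B_k&\text{at the other indices of low blocks,}\\ 1/2&\text{at the other indices of high blocks.}\end{cases}$$

Then $\sum w_k\alpha_k^2<\infty$, and $\vartheta_k=0$ at the last index of each block. The weights $c_k=B_k/\alpha_k$ are at most $2$. We claim that

$$c_j(g_j,u_l)\le B_l\qquad\forall j,l,\quad\text{with equality for }j=l. \tag{7.3}$$

If $j$ and $l$ lie in the same block, this follows from Lemma 6.3b) and $B_j=B_l$. If they lie in different blocks, the corresponding product $\Theta$ contains a zero factor, unless $l>j$ and $j$ is the last index of its block. In that case $\lambda_j>1$, so $(g_j,u_l)\le0$.

The vector $e_{k_i+1}$ occurs only in those $u_l$ for which $l$ lies in the $i$-th high block. Apply Lemma 6.3c) with $J=\{k_i+1\}$. A product $(g_j,u_l)$ which changes has $l$ in a high block and $j$ in another block, so it was nonpositive before. Now it satisfies $c_j(g_j,u_l)\le1=B_l$. Thus (7.3) persists.

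The functional $f(y)=\sup_jc_j(g_j,y)$ is convex, has Lipschitz constant at most $2$, and vanishes at $0$. By (7.3) we have $f(x_l)=r_lB_l$ and $c_lg_l\in\partial f(x_l)$. The corresponding $t_l$ equals $(g_l,x_l)g_l$, so $(x_k)$ is a sequence of Method 7.1 with $Q=\ell^2$. Since $r_k$ has a positive limit, $u_{k_i+1}\rightharpoonup e/\sqrt2$ and $u_{l_i+1}\rightharpoonup0$, it does not converge weakly. ■

**Remark 7.4.** Theorem 7.3 contains Polyak's range $\lambda_k\in[\varepsilon_1,2-\varepsilon_2]$ from [16]. It also admits infinitely many exact reflections, as in the sequence $2,1,2,1,\dots$. It excludes every sequence tending to $2$, although Theorem 6.2 admits some of these for projection methods.

## References

[1] **Ya.I. Alber, A.N. Iusem and M.V. Solodov:** On the projected subgradient method for nonsmooth convex optimization in a Hilbert space, Math. Program. 81 (1998) 23-35.

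[2] **S. Bartz, H.H. Bauschke and Y. Gao:** Baillon-Bruck-Reich revisited: divergent-series parameters and strong convergence in the linear case, arXiv:2512.22817.

[3] **H.H. Bauschke and J.M. Borwein:** On projection algorithms for solving convex feasibility problems, SIAM Rev. 38 (1996) 367-426.

[4] **H.H. Bauschke and P.L. Combettes:** Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Cham 2017.

[5] **H.H. Bauschke and T.T. Tung:** A family of alternating projection examples whose Cesàro means fail to converge strongly, arXiv:2611.14829.

[6] **P.A. Borodin and E. Kopecká:** Convergence of remote projections onto convex sets, arXiv:2312.17574.

[7] **R.E. Bruck:** Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, J. Funct. Anal. 18 (1975) 15-26.

[8] **A. Cegielski, S. Reich and R. Zalas:** Regular sequences of quasi-nonexpansive operators and their applications, SIAM J. Optim. 28 (2018) 1508-1532.

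[9] **Y. Censor, A. Nisenbaum and S. Reich:** Remotest operator control string-averaging methods in feasibility-seeking, arXiv:2611.30201.

[10] **E.T. Copson:** Note on series of positive terms, J. London Math. Soc. 3 (1928) 49-51.

[11] **L.G. Gubin, B.T. Polyak and E.V. Raik:** The method of projections for finding the common point of convex sets, Zh. Vychisl. Mat. i Mat. Fiz. 7 (1967) 1211-1228.

[12] **H.S. Hundal:** An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004) 35-61.

[13] **L.K. Jones:** On a conjecture of Huber concerning the convergence of projection pursuit regression, Ann. Statist. 15 (1987) 880-882.

[14] **U. Kohlenbach, G. López-Acedo and A. Nicolae:** Moduli of regularity and rates of convergence for Fejér monotone sequences, Israel J. Math. 232 (2019) 261-297.

[15] **M. Novikov:** A closed-form convergence criterion for the weak greedy algorithm, arXiv:2606.14467.

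[16] **B.T. Polyak:** Minimization of nonsmooth functionals, Zh. Vychisl. Mat. i Mat. Fiz. 9 (1969) 509-521.

[17] **D. Schott:** Iterative solution of convex problems by Fejer-monotone methods, Hochschule Wismar, 1995.

[18] **A.S. Spivak and V.N. Temlyakov:** On weak greedy algorithms, arXiv:2604.26064.

[19] **V.N. Temlyakov:** A criterion for convergence of weak greedy algorithms, Adv. Comput. Math. 17 (2002) 269-280.

[20] **M. Zamani and F. Glineur:** Exact convergence rate of the subgradient method by using Polyak step size, arXiv:2407.15195.
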